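\documentclass[12pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{Relative Order in a Partially Observed Shuffle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An observer of the random transposition shuffle on $n$ cards follows $m\to\infty$ labelled cards and sees only the order in which they lie. We determine when this order becomes uniform. For a uniform sample there is a total variation cutoff, with window $n$, at $\frac n2\ln m-\frac n8\ln(1+v)$ steps, where $v=m(n-m)/n$. When $m/n$ stays away from $1$ this is $\frac38n\ln m+O(n)$, three quarters of the time needed by the positions of the same cards. If $n-m\to\infty$, the likelihood ratio in the window converges to the partition function $Z_\beta$ of the continuum directed polymer, so the limit profile $\frac12\E|Z_\beta-1|$ is given by the Kardar--Parisi--Zhang (KPZ) equation. If $n-m$ is fixed, the limit is a polymer in a Poisson environment, and these profiles interpolate between the Poisson profile of the full deck and the KPZ profile. Every sample whose density stays away from $0$ and $1$ mixes at $\frac38n\ln n+O(n)$. We also prove cutoff for the worst sample of each size, with a transition at $m\asymp\sqrt n$.
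\end{abstract}

\maketitle

\section{Introduction}

How long a system appears to be out of equilibrium depends on what is measured. The random transposition shuffle on $n$ cards mixes after $\frac12n\ln n$ steps \cite{DS}, and its distance from equilibrium around that time is a distance between two Poisson laws \cite{Teyssier}. Singhania \cite{Singhania} considered an observer who samples $m$ cards, and proved that two statistics of one sample can have different lifetimes. For $1\ll m\ll n$, threshold tests on the average displacement fail after $\frac14n\ln m$ steps, whereas counting the sampled cards that are in their original positions works until $\frac12n\ln m$. The second time is the mixing time of the positions of the sample \cite{LL}.

The better statistic requires each sampled card to be located exactly among the hidden ones. Suppose instead that the hidden cards are discarded and the observer receives the remaining packet. No position can be read, and no card can be recognised as fixed. For how long can the best test tell that the packet is not in uniform order? For example, how many transpositions of the whole deck put the even-numbered cards in random order?

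We answer this question for a uniform sample of any size $m\to\infty$. Put $v=m(n-m)/n$, and let $d_S(t)$ be the total variation distance from uniform of the order of the sample $S$ after $t$ steps. If $n-m\to\infty$, then for every real $c$, in probability,
\begin{equation}\label{eq:main}
d_S\Bigl(\Bigl\lfloor\frac n2\ln m-\frac n8\ln v+cn\Bigr\rfloor\Bigr)\longrightarrow\frac12\,\E|Z_\beta-1|,\qquad\beta=e^{-2c}.
\end{equation}
Here $Z_\beta$ is the mean-one partition function of the continuum directed polymer. Its logarithm is, up to a constant, the narrow-wedge solution of the KPZ equation at time $\beta^4$. When $m/n$ stays away from $1$, the cutoff is at $\frac38n\ln m+O(n)$, midway between the two times of \cite{Singhania}. The limit \eqref{eq:main} also holds for the even-numbered cards, and every other half of the deck has the same mixing time up to $O(n)$. When a fixed number $h$ of cards is hidden we find a different profile for each $h$. It is Teyssier's at $h=0$, and after rescaling it tends to \eqref{eq:main} as $h\to\infty$. Finally, we locate the cutoff for the worst sample of each size.

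The exponent has a short explanation. About $k=me^{-2t/n}$ sampled cards have never moved. Their ranks in the packet have nevertheless changed, because other sampled cards have crossed them. In the graph of the observed permutation they lie along an unknown Brownian bridge of amplitude $\sqrt v$. A strip of that width contains about $\sqrt v$ other points, so the unmoved cards become visible when $k$ is of order $v^{1/4}$. At this scale the likelihood averages over all candidate bridges, and that average is a polymer partition function.

The mixing of features of a deck is studied in \cite{ADS,White1,White2}, and White \cite{White2} includes relative order among the features he considers for random-to-top and inverse riffle shuffles. The closest sharp results for random transpositions concern projections that are themselves Markov chains, namely the positions of $m$ cards \cite{LL,NO,Pymar} and decks with repeated cards \cite{Shen}. The relative order is not such a projection. Those results give it the upper bound $\frac12n\ln m$, and we know of no earlier determination of its mixing time. Counting unmoved cards in a diffusive strip is the idea behind Subag's lower bound for random-to-random insertions \cite{Subag}, and Pinsky \cite{Pinsky} made a related second moment calculation for increasing subsequences. The link between detecting a hidden path and directed polymers appears in \cite{ACHZ,KL}. The continuum polymer was obtained from lattice polymers with independent disorder in \cite{AKQ1}.

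Section~\ref{sec:prelim} defines the observation and the limit, and Section~\ref{sec:methods} lists the published results that we use. Section~\ref{sec:planted} replaces the shuffle by a model with planted cards, whose likelihood is studied in Section~\ref{sec:likelihood}. Section~\ref{sec:law} proves \eqref{eq:main}. Sections~\ref{sec:census} and~\ref{sec:worst} treat finitely many hidden cards and the worst sample. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} review the scope of the results.

\section{Preliminaries}\label{sec:prelim}

\subsection{The observed order}

Cards and positions are numbered by $[n]=\{1,\dots,n\}$, and $\pi_t(i)$ is the position of card $i$ at time $t$. Thus $\pi_0$ is the identity and $\pi_{t+1}=(a_t\,b_t)\circ\pi_t$, where all $a_t,b_t$ are independent and uniform on $[n]$. The sample $S=\{s_1<\dots<s_m\}$ is known to the observer. We write
\[
\lambda=1-\frac2n,\qquad h=n-m,\qquad v=\frac{mh}{n},\qquad x_i=\frac{s_i}n,
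\]
and $(m)_k$ for the falling factorial. In all limits $n\to\infty$ and $m\to\infty$, possibly along a subsequence. Then $v\to\infty$ exactly when $h\to\infty$. The constant $C$ may change from line to line.

\begin{definition}[Observed order]
For $\pi\in\Sym_n$, let $\ord_S\pi\in\Sym_m$ send $i$ to the rank of $\pi(s_i)$ in $\pi(S)$. Let $\Lambda_t$ be the density of $\ord_S\pi_t$ with respect to the uniform law $U$ on $\Sym_m$, and put $d_S(t)=\frac12\E_U|\Lambda_t-1|$. The average and the maximum of $d_S(t)$ over samples of size $m$ are $\bar d(t)$ and $d^*(t)$.
\end{definition}

A distance $d$ has \emph{cutoff at $T$ with window $n$} if $d(t)\to1$ whenever $(t-T)/n\to-\infty$ and $d(t)\to0$ whenever $(t-T)/n\to+\infty$.

\begin{lemma}\label{lem:monotone}
Both $\bar d$ and $d^*$ are non-increasing.
\end{lemma}

\begin{proof}
We have $\ord_S(\pi\circ\pi')=(\ord_{\pi'(S)}\pi)\circ(\ord_S\pi')$. Take $\pi$ and $\pi'$ independent with the laws of $\pi_t$ and $\pi_u$, and condition on $\pi'$. This gives $d_S(t+u)\le\E\,d_{\pi_u(S)}(t)$. If $S$ is uniform, then so is $\pi_u(S)$.
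\end{proof}

\subsection{Regular samples}

\begin{definition}[Regular sample]
Let $\mu_S=\frac1m\sum_i\delta_{x_i}$. A sequence of samples is \emph{regular with limit $\mu$} if $\mu_S\to\mu$ weakly and, for some constant $C$, every interval $I$ of length $|I|\ge1/m$ satisfies $\mu_S(I)\le C|I|^{3/4}$.
\end{definition}

\begin{lemma}\label{lem:regular}
If $m/n$ is bounded away from $0$, every sequence of samples has a regular subsequence. For any $m\to\infty$ there are families $\mathcal S_n$, containing a proportion $1-o(1)$ of all samples, such that every sequence chosen from them is regular with limit Lebesgue measure.
\end{lemma}

\begin{proof}
The first claim follows from $\mu_S(I)\le(n|I|+1)/m$ and compactness. For the second, cut $[0,1]$ into $m$ equal cells. A uniform sample puts $j$ or more points in a given cell with probability at most $2^j/j!$, so with high probability no cell has more than $\ln m$ points. By Hoeffding's inequality for sampling without replacement \cite{H63}, applied at the ends of the cells, with high probability $\sup_x|\mu_S[0,x]-x|\le m^{-1/3}$. For $|I|\ge1/m$ these events give
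\[
\mu_S(I)\le\min\bigl(3|I|\ln m,\ |I|+2m^{-1/3}\bigr).
\]
Use the first bound when $|I|\le(\ln m)^{-4}$ and the second otherwise.
\end{proof}

\subsection{The polymer partition function}

Let $\mu$ be a probability measure on $[0,1]$ with $\mu(I)\le C|I|^{3/4}$ for all intervals, as holds for the limit of a regular sequence. Let $\xi$ be Gaussian white noise on $[0,1]\times\R$ with intensity $\mu(dx)\,dy$, and let $B$ be an independent standard Brownian bridge. For $z=(z_1<\dots<z_r)$, write $p_z$ for the density of $(B_{z_1},\dots,B_{z_r})$, and $\Delta_0,\dots,\Delta_r$ for the lengths of the gaps into which $z$ cuts $[0,1]$.

\begin{definition}[Partition function and profile]
For $\beta\ge0$,
\[
Z^\mu_\beta=1+\sum_{r\ge1}\beta^r\int_{z_1<\dots<z_r}\int_{\R^r}p_z(y)\prod_{a=1}^r\xi(dz_a\,dy_a),\qquad
\Psi^\mu(\beta)=\tfrac12\E|Z^\mu_\beta-1|.
\]
We omit $\mu$ when it is Lebesgue measure.
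\end{definition}

The variable $Z_\beta$ has the law of $\sqrt{2\pi T}\,\mathcal Z(T,0)$ at $T=\beta^4$, where $\mathcal Z$ solves the stochastic heat equation $\partial_T\mathcal Z=\frac12\partial_y^2\mathcal Z+\mathcal Z\xi$ from a point mass at $0$. The logarithm of $\mathcal Z$ is the narrow-wedge solution of the KPZ equation \cite{AKQ2,ACQ}.

One elementary bound will be used several times. For any probability measure $\mu$ on $[0,1]$, any kernel $\kappa\ge0$, any $u\ge0$ and any $b\in\{0,\dots,r\}$,
\begin{equation}\label{eq:chain}
\int_{z_1<\dots<z_r}\prod_{a\ne b}\kappa(\Delta_a)\,d\mu^{\otimes r}\le e^u\eta(u)^r,\qquad
\eta(u)=\sup_{x\in[0,1]}\int\kappa(|x-y|)e^{-u|x-y|}\mu(dy).
\end{equation}
To see this, insert the factor $e^u\prod_{a\ne b}e^{-u\Delta_a}\ge1$, and integrate $z_b,\dots,z_1$ and then $z_{b+1},\dots,z_r$.

For $\varphi\in C_c([0,1]\times\R)$ put $B(\varphi)=\int\varphi(x,B_x)\,\mu(dx)$. The next proposition describes $Z^\mu_\beta$ as the density of a randomly shifted noise, a point of view developed by Shamov \cite{Shamov}.

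\begin{proposition}\label{prop:Z}
For every $\beta$,
\begin{equation}\label{eq:Z2}
\E(Z_\beta^\mu)^2=\sum_{r\ge0}\beta^{2r}\gamma_r<\infty,\qquad
\gamma_r=(4\pi)^{-r/2}\int_{z_1<\dots<z_r}\prod_{a=0}^r\Delta_a^{-1/2}\,d\mu^{\otimes r}.
\end{equation}
For a finite vector $\Phi$ of functions in $C_c([0,1]\times\R)$ and bounded measurable $g$,
\begin{equation}\label{eq:shift}
\E\bigl[Z^\mu_\beta\,g(\xi(\Phi))\bigr]=\E\,g\bigl(\xi(\Phi)+\beta B(\Phi)\bigr).
\end{equation}
Moreover $\Psi^\mu(\beta)$ tends to $0$ as $\beta\to0$ and to $1$ as $\beta\to\infty$.
\end{proposition}

\begin{proof}
The covariance matrix of $p_z$ has determinant $\prod_a\Delta_a$, so $\int p_z^2=(4\pi)^{-r/2}\prod_a\Delta_a^{-1/2}$. This gives the series. The longest gap is at least $1/(r+1)$, so \eqref{eq:chain} with $\kappa(\delta)=\delta^{-1/2}$ gives $\gamma_r\le(r+1)^{3/2}e^u\eta(u)^r$. Summing over dyadic shells yields $\int_{|x-y|\le\delta}|x-y|^{-1/2}\mu(dy)\le C\delta^{1/4}$. Hence $\eta(u)\to0$ as $u\to\infty$, and the series converges.

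Pairing chaos expansions gives $\E[Z^\mu_\beta e^{\xi(\varphi)-\|\varphi\|^2/2}]=\E e^{\beta B(\varphi)}$, since $\mu$ has no atoms. Uniqueness of Laplace transforms gives \eqref{eq:shift}. The variables $\xi(\varphi)$ generate the noise, so $Z^\mu_\beta\ge0$, and $\Psi^\mu(\beta)$ is the total variation distance between the noise and its tilt by $Z^\mu_\beta$. The limit at $0$ follows from \eqref{eq:Z2}. For the limit at infinity, take $\varphi=1$ on $[0,1]\times[-R,R]$ with $R$ large, so that $B(\varphi)=1$ with probability close to one, and use the event $\xi(\varphi)>\beta/2$.
\end{proof}

\section{Methods}\label{sec:methods}

The proof of \eqref{eq:main} has three parts. We show that the sampled cards which have moved are uniformly placed, although the deck as a whole is still far from equilibrium. We then bound the second moment of the resulting likelihood by \eqref{eq:Z2}. Finally we show that linear statistics obey \eqref{eq:shift} in the limit. Functions of these statistics then account for the whole second moment, and therefore determine the likelihood. This last step is modelled on small subgraph conditioning \cite{Janson}. We use the following published results.

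\subsection{The shuffle}

\begin{enumerate}
\item[(F1)] For each $\varepsilon>0$ there is $\zeta>0$ such that, for large $n$, the permutation $\pi_n$ has a cycle of length at least $\zeta n$ with probability at least $1-\varepsilon$. This follows from Schramm's Poisson--Dirichlet limit \cite[Theorem~1.1]{Schramm}, after conditioning on the number of steps with $a_t=b_t$, which is tight.
\item[(F2)] The transition operator of the shuffle on $N\ge2$ cards has $L^2$ norm at most $1-2/N$ on functions of mean zero. This is read from the eigenvalues in \cite{DS}.
\end{enumerate}

\subsection{Sampling without replacement}

\begin{enumerate}
\item[(F3)] Let $F$ be an $m\times m$ array, and let $\tilde F$ be $F$ with row and column means removed. For uniform $\omega\in\Sym_m$, the sum $\sum_iF_{i\omega(i)}$ has variance $\sum_{ij}\tilde F_{ij}^2/(m-1)\le\sum_{ij}F_{ij}^2/(m-1)$. It is asymptotically normal if the entries are bounded and the variance tends to infinity \cite{Bolthausen,H51}.
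\item[(F4)] Arrange $pN$ ones and $(1-p)N$ zeros uniformly, and suppose $\sigma^2=Np(1-p)\to\infty$. The centred sum of the first $\lfloor Nx\rfloor$ terms, divided by $\sigma$, converges as a process in $x$ to a Brownian bridge \cite[Theorem~24.1]{Billingsley}.
\item[(F5)] A binomial law with variance $\sigma^2$ has point masses at most $C(1+\sigma^2)^{-1/2}$. As $\sigma\to\infty$ they differ from the matching normal density by $o(1/\sigma)$, uniformly. This is the de Moivre--Laplace local limit theorem.
\end{enumerate}

\section{Reduction to planted cards}\label{sec:planted}

\subsection{Class functions}

Norms and densities on a symmetric group refer to its uniform law. The first lemma measures how little of a class function is visible from a few cards. The orthogonality calculation in its proof also appears in \cite{NO}.

\begin{lemma}\label{lem:project}
Let $g$ be a class function of mean zero on $\Sym_N$, with $N\ge2$, and let $T\subseteq[N]$. Then
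\[
\bigl\|\E[\,g(\sigma)\mid\sigma|_T]\bigr\|_2^2\le\frac{|T|}{N-1}\,\|g\|_2^2 .
\]
\end{lemma}

\begin{proof}
We may assume $|T|<N$. Expand $g$ in the non-trivial irreducible characters $\chi_\rho$. The conditional expectation of $\chi_\rho$ is $\operatorname{tr}(\rho(\sigma)\Pi_\rho)$, where $\Pi_\rho$ projects onto the vectors fixed by all permutations of $[N]\setminus T$. By Schur orthogonality these functions are orthogonal, with squared norms $\operatorname{rank}\Pi_\rho/\dim\rho$.

By the branching rule this ratio is $\Pr(X>N-|T|)$, where $X$ is the first entry of the second row in a uniform standard tableau of shape $\rho$. For $x\ge2$, exchanging the entries $x$ and $x+1$ injects the tableaux with $X=x+1$ into those with $X=x$. So $\Pr(X=x)$ is non-increasing on $\{2,\dots,N\}$, and the largest $|T|$ values have probability at most $|T|/(N-1)$.
\end{proof}

The second lemma measures the cost of absorbing a cycle. For a class function $f$ on $\Sym_N$ and $\sigma\in\Sym_{N+\ell}$, set
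\[
R_\ell f(\sigma)=\frac1N\sum_i f(\sigma_i).
\]
The sum is over points $i$ in cycles of length greater than $\ell$, and $\sigma_i$ is obtained by deleting $i,\sigma(i),\dots,\sigma^{\ell-1}(i)$ from their cycle.

\begin{lemma}\label{lem:absorb}
If a random permutation has density $f$, then lengthening by $\ell$ the cycle through a uniform point gives the cycle type of a permutation with density $R_\ell f$. The operator $R_\ell$ preserves means, contracts $L^1$, and satisfies
\[
\|R_\ell f\|_2^2\le\frac{N+\ell}N\,\|f\|_2^2,\qquad\|R_\ell1-1\|_1\le\frac{2\ell}N .
\]
\end{lemma}

\begin{proof}
Consider triples made of an ordered list of $\ell$ distinct points of $[N+\ell]$, a permutation of the other $N$ points, and one of those $N$ points. There are $N(N+\ell)!$ triples. Inserting the list just before the chosen point in its cycle is a bijection onto the pairs $(\sigma,i)$ in the definition of $R_\ell$. This proves the first claim and the preservation of means. Positivity gives the contraction in $L^1$. Since $R_\ell1\le1+\ell/N$, the two bounds follow from $(R_\ell f)^2\le R_\ell1\cdot R_\ell(f^2)$ and $\|R_\ell1-1\|_1=2\|(R_\ell1-1)_+\|_1$.
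\end{proof}

\subsection{The planted model}

\begin{definition}[Planted model]
Under $Q_k$, a uniform $k$-subset $A\subseteq S$ of \emph{planted} cards stays in place, and $S\setminus A$ is mapped into $[n]\setminus A$ by a uniform injection.
\end{definition}

Let $K$ be the number of sampled cards that have never moved by time $t$. For fixed $j$ and $t\le n\ln n$,
\begin{equation}\label{eq:K}
\E(K)_j=(m)_j\bigl((1-j/n)^2+j/n^2\bigr)^t=(1+o(1))(m\lambda^t)^j .
\end{equation}
Thus $K/(m\lambda^t)\to1$ in probability if $m\lambda^t\to\infty$, and $K$ is asymptotically Poisson if $m\lambda^t$ converges.

Jain and Sawhney \cite{JS} approximate the whole deck by a planted model at times within about $\frac14n\ln\ln n$ of $\frac12n\ln n$. We need such a statement at much earlier times, but only for the sample. The proof is a variant of Broder's marking argument (see \cite{Diaconis}). We mark whole cycles, and control a density in place of maintaining exact uniformity.

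\begin{theorem}[Reduction]\label{thm:reduction}
If $m\to\infty$, $t\le n\ln n$ and $\lambda^t\le m^{-2/3}$, then uniformly in $S$,
\[
\TV\Bigl(\operatorname{Law}(\pi_t|_S),\ \sum_k\Pr(K=k)\,Q_k\Bigr)\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
Put $\theta=\lambda^t$, so that $m\theta^{7/4}\to0$ and $t/n\to\infty$. Fix $\varepsilon\in(0,1/20]$. Constants $C$ may depend on $\varepsilon$.

\emph{Marking.} At time $n$, mark a longest cycle of $\pi_n$, breaking ties uniformly. Afterwards, whenever exactly one of $a_u,b_u$ is marked, mark the whole cycle of $\pi_u$ through the other. The marked set $M_u$ is invariant under $\pi_u$, and the law of the process is invariant under relabelling $[n]$. Write $N_u=|M_u|$.

At each step a given unmarked card becomes marked with probability at least $2N_u/n^2$. By (F1) and Markov's inequality there is a time $t_1\le Cn$ for which
\[
G=\{N_n\ge\zeta n,\ N_{t_1}\ge(1-\varepsilon)n\}
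\]
has probability at least $1-2\varepsilon$. For large $n$ we have $t>t_1$, and on $G$ every marked card has moved.

\emph{The unmarked cards.} Let $W_u$ count the unmarked cards. Among them, let $Y_u$ count those not fixed by $\pi_u$, and let $Y_u'$ count those that are fixed but have moved earlier. Put $q=2(1-\varepsilon)/n$. On $G$ and for $u\ge t_1$, the conditional expectations given the past satisfy
\begin{align*}
\E_uW_{u+1}&\le(1-q)W_u,&
\E_uY_{u+1}&\le(1-2q)Y_u+2(W_u)_2/n^2,\\
\E_u(W_{u+1})_2&\le(1-2q)(W_u)_2,&
\E_uY'_{u+1}&\le(1-q)Y'_u+2Y_u/n^2 .
\end{align*}
Indeed, an unmarked pair $i,j$ is destroyed when position $i$ or $j$ is drawn with a marked position. A card $i$ that is not fixed is marked when $i$ or $\pi_u(i)$ is drawn with a marked position. New cards enter $Y$, at most two at a time, only when two distinct unmarked positions are drawn. A card enters $Y'$ only from $Y$, through one particular transposition.

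The expected number of fixed cards at time $u$ is $1+(n-1)\lambda^u$ \cite{Singhania}, and the expected number of unmoved cards is at least $n\lambda^u$. Hence $\E Y'_{t_1}\le1$. Solving the recursions, with $\tau=t-t_1$, gives
\begin{equation}\label{eq:unmarked}
\begin{gathered}
\E[W_t;G]\le n(1-q)^\tau\le Cn\theta^{7/8},\qquad \E[Y'_t;G]\le C(1-q)^\tau\to0,\\
\E[Y_t;G]\le(n+2\tau)(1-2q)^{\tau-1}\le Cn\theta^{7/4}.
\end{gathered}
\end{equation}
By symmetry, the sampled cards contribute a proportion $m/n$ of each expectation. So, outside an event of probability $2\varepsilon+o(1)$, the set $S\setminus M_t$ consists exactly of the $K$ unmoved sampled cards.

\emph{The marked cards.} Let $\mathcal G_u$ record $M_n$, the restriction of $\pi_n$ to its complement, and the pairs drawn in the steps from time $n$ to time $u$, with each entry concealed if it was marked when drawn. This record determines $M_u$ and the restriction of $\pi_u$ to the complement of $M_u$. Let $f_u$ be the conjugation-invariant density on $\Sym_{N_u}$ whose cycle type has the conditional law, given $\mathcal G_u$, of the cycle type of $\pi_u|_{M_u}$.

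Given the record, the concealed entries of a step are uniform on the marked set, independent of each other and of the current permutation. Therefore $f_{u+1}=f_u$ if no entry is concealed, $f_{u+1}=R_\ell f_u$ if a cycle of length $\ell$ is absorbed, and $f_{u+1}$ results from one step of the shuffle on $N_u$ cards if both entries are concealed. Let $J$ count the steps of the last kind between $t_1$ and $t$.

A uniform element of $\Sym_N$ is a single cycle with probability $1/N$, so $\|f_n\|_2^2=N_n$. The factors in Lemma~\ref{lem:absorb} telescope, giving $\|f_{t_1}\|_2^2\le N_{t_1}$. Apply the remaining operators separately to $f_{t_1}-1$ and to $1$, and call the results $g$ and $1+e$. By Lemma~\ref{lem:absorb} and (F2), on $G$,
\[
f_t=1+g+e,\qquad\|g\|_2^2\le N_t\lambda^{2J},\qquad\|e\|_1\le\frac{2\varepsilon}{1-\varepsilon},
\]
and $g$ has mean zero. On $G$, each step counts towards $J$ with conditional probability at least $(1-\varepsilon)^2$, so
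\begin{equation}\label{eq:J}
\E[\lambda^{2J};G]\le\bigl(1-(1-\varepsilon)^2(1-\lambda^2)\bigr)^\tau\le C\theta^{7/4}.
\end{equation}

Conjugate $\pi_t$ by a uniform permutation of $M_t$ to obtain $\tilde\pi$. By invariance under relabelling, $\tilde\pi$ has the law of $\pi_t$. Given $\mathcal G_t$, its restriction to $M_t$ has density $f_t$. Let $\hat\pi$ be uniform on $M_t$ and the identity elsewhere. Suppose that $G$ holds and $\pi_t$ fixes every card of $S\setminus M_t$, an event in $\mathcal G_t$. Lemma~\ref{lem:project} with $T=S\cap M_t$ shows that the conditional laws of $\tilde\pi|_S$ and $\hat\pi|_S$ are then within $2\varepsilon+\sqrt m\,\lambda^J$ in total variation. By \eqref{eq:J}, the laws of $\pi_t|_S$ and $\hat\pi|_S$ are within $4\varepsilon+o(1)$.

\emph{The hidden cards.} Let $k=|S\setminus M_t|$ and $j=|S^c\setminus M_t|$. Given these numbers, $\hat\pi|_S$ has a law $Q_{k,j}$, defined like $Q_k$ except that the injection must also avoid an independent uniform $j$-subset $H$ of $S^c$. If $h=0$ there is no difference. Otherwise we add the points of $H$ one at a time.

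Condition on $A$ and on the current $H$, and put $m'=m-k$, $h'=h-|H|$ and $N'=m'+h'$. Adding a uniform point to $H$ gives the injection density $X/\E X$ with respect to its previous law, where $X$ counts the unoccupied positions in $S^c\setminus H$. This variable is hypergeometric, with
\[
\E X=\frac{h'^2}{N'},\qquad\Var X=\frac{h'^2m'^2}{N'^2(N'-1)} .
\]
So the law changes by at most $m'/(2h'\sqrt{N'-1})$. On $G$ we have $N'-1\ge n/2$, and summing gives $\TV(Q_{k,j},Q_k)\le2\sqrt m\,j/h$ when $j\le h/2$. This bound is trivial for larger $j$. By \eqref{eq:unmarked} its expectation on $G$ is at most $C\sqrt m\,\theta^{7/8}\to0$.

Finally $k=K$ outside probability $2\varepsilon+o(1)$. The distance in the theorem is therefore at most $8\varepsilon+o(1)$, and $\varepsilon$ is arbitrary.
\end{proof}

\section{The likelihood of the order}\label{sec:likelihood}

Throughout this section $v\to\infty$ and $1\le k=O(v^{1/4})$. Under $Q_k$, let $\omega\in\Sym_m$ be the order of the sample and $L_k$ its density with respect to $U$. We identify $\omega$ with its graph and write $\Gamma=\{(i,\omega(i)):s_i\in A\}$ for the planted part. Given $\Gamma$, the order is uniform among the $(m-k)!$ permutations containing $\Gamma$. Hence, for fixed $\sigma\in\Sym_m$,
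\begin{equation}\label{eq:L}
L_k(\sigma)=(m)_k\,Q_k(\Gamma\subseteq\sigma).
\end{equation}
The other sampled cards occupy a uniform subset of $[n]\setminus A$ with density $p=(m-k)/(n-k)$, and $(n-k)p(1-p)\sim v$.

\subsection{The second moment}

For an increasing $r$-tuple $z$ of points $x_i$, condition on the corresponding cards being planted. Let $c(z)$ be the probability that two independent copies of their vector of ranks agree. Put
\[
\kappa_n(\delta)=\sqrt v\,\bigl(1+v(\delta-k/n)_+\bigr)^{-1/2}.
\]
Then $\kappa_n\le\sqrt v$, and $\kappa_n(\delta)\le\sqrt{2/\delta}$ for $\delta>2k/n$.

\begin{lemma}\label{lem:overlap}
Uniformly over all samples,
\begin{equation}\label{eq:series}
\E_UL_k^2\le(1+o(1))\sum_{r=0}^k\Bigl(\frac{k^2}{\sqrt v}\Bigr)^r\int_{z_1<\dots<z_r}v^{r/2}c(z)\,d\mu_S^{\otimes r},
\end{equation}
where the term $r=0$ is $1$. If $1\le r\le k$ and $\Delta_b$ is a longest gap of $z$, then
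\begin{equation}\label{eq:collision}
v^{r/2}c(z)\le C^r\prod_{a\ne b}\kappa_n(\Delta_a)
\end{equation}
for large $n$, with $C$ absolute. For fixed $r$ and $\delta>0$, uniformly when all $\Delta_a\ge\delta$,
\begin{equation}\label{eq:sharp}
v^{r/2}c(z)\le(4\pi)^{-r/2}\prod_{a=0}^r\Delta_a^{-1/2}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma,\Gamma'$ be independent copies and $R=|\Gamma\cap\Gamma'|$. A uniform permutation contains their union with probability at most $1/(m)_{2k-R}$. Since $k^2=o(m)$, \eqref{eq:L} gives
\[
\E_UL_k^2\le(1+o(1))\,\E m^R\le(1+o(1))\sum_{r=0}^km^r\sum_{|D|=r}Q_k(D\subseteq\Gamma)^2 .
\]
Any $r$ given cards are planted with probability at most $(k/m)^r$, and \eqref{eq:series} follows.

By convexity it suffices to prove \eqref{eq:collision} and \eqref{eq:sharp} for the law of the ranks given the whole set $A$. The $r$ cards divide $[n]\setminus A$ into cells of sizes $n_a\in[n\Delta_a-k,n\Delta_a]$. Their ranks correspond bijectively to the occupation numbers $H=(H_0,\dots,H_r)$ of these cells. The $H_a$ have the law of independent $\operatorname{Bin}(n_a,p)$ variables conditioned on their sum being $m-k$. By (F5), the conditioning event has probability asymptotic to $(2\pi v)^{-1/2}$, and every point mass of $H$ is at most
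\[
C^{r+1}\sqrt v\,\prod_{a=0}^r\bigl(1+v(\Delta_a-k/n)_+\bigr)^{-1/2}.
\]
Since $r\le k$ and $k^2=o(n)$, we have $\Delta_b-k/n\ge1/(2r+2)$. The probability of agreement is at most the largest point mass, which proves \eqref{eq:collision}.

Suppose now that all gaps are at least $\delta$, and let $y_a(H)=v^{-1/2}\sum_{a'<a}(H_{a'}-pn_{a'})$ for $1\le a\le r$. By (F5), $v^{r/2}\Pr(H=j)=p_z(y(j))+o(1)$, uniformly over vectors $j$ with sum $m-k$. In particular $y(H)$ is asymptotically Gaussian with density $p_z$. Thus
\[
v^{r/2}\sum_j\Pr(H=j)^2=\E\,p_z(y(H))+o(1)=\int p_z^2+o(1),
\]
which is \eqref{eq:sharp}.
\end{proof}

\begin{proposition}\label{prop:second}
If $S$ is regular with limit $\mu$ and $k/v^{1/4}\to\beta\in(0,\infty)$, then $\limsup\E_UL_k^2\le\E(Z^\mu_\beta)^2$.
\end{proposition}

\begin{proof}
The points within $\max(2k/n,1/m)$ of any $x$ have $\mu_S$-mass at most $(4k+1)/m+Cm^{-3/4}=O(m^{-3/4})$, and $\kappa_n\le\sqrt m$. Summing over dyadic shells beyond that distance, we obtain for each fixed $\delta\in(0,1]$
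\begin{equation}\label{eq:short}
\sup_x\int_{|x-y|\le\delta}\kappa_n(|x-y|)\,\mu_S(dy)\le C\delta^{1/4}+o(1).
\end{equation}
So in \eqref{eq:chain} for $\kappa_n$ and $\mu_S$ we have $\eta(u)\le C\delta^{1/4}+Ce^{-u\delta}+o(1)$. Choose $\delta$ small and then $u$ large. By \eqref{eq:collision}, the $r$th term of \eqref{eq:series} is then at most $(r+1)e^u2^{-r}$ for all large $n$. It therefore suffices to bound each term separately.

Fix $r$, and now let $\delta<1/(r+1)$ be arbitrary. A gap shorter than $\delta$ is not the longest. Repeating the integration in \eqref{eq:chain} with one factor restricted as in \eqref{eq:short} shows that tuples with such a gap contribute $O_r(\delta^{1/4})+o(1)$. The other tuples form a closed set on which the main term of \eqref{eq:sharp} is bounded and continuous. By weak convergence they contribute at most $\beta^{2r}\gamma_r+o(1)$. Let $\delta\to0$ and compare with \eqref{eq:Z2}.
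\end{proof}

\subsection{Linear statistics}

For $\varphi\in C_c([0,1]\times\R)$ define
\[
F_{ij}=\varphi\Bigl(x_i,\frac{j-mx_i}{\sqrt v}\Bigr),\qquad
X_n(\varphi)=v^{-1/4}\Bigl(\sum_iF_{i\omega(i)}-\frac1m\sum_{i,j}F_{ij}\Bigr).
\]

\begin{proposition}\label{prop:linear}
Under the hypotheses of Proposition~\ref{prop:second}, for every finite vector $\Phi$ of test functions, $X_n(\Phi)$ converges in law to $\xi(\Phi)$ under $U$ and to $\xi(\Phi)+\beta B(\Phi)$ under $Q_k$.
\end{proposition}

\begin{proof}
By linearity it suffices to treat one function $\varphi$. The entries of $F$ are bounded. Each row has $O(\sqrt v)=o(m)$ non-zero entries. Each column has $o(m)$, uniformly, because the relevant $x_i$ lie in an interval of length $O(\sqrt v/m)$ and $S$ is regular. Riemann sums in $j$ and weak convergence in $x_i$ give
\[
\frac1{m\sqrt v}\sum_{i,j}F_{ij}^2\longrightarrow\iint\varphi^2\,dy\,\mu(dx)=\|\varphi\|^2 .
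\]
The restriction $1\le j\le m$ affects only the $o(m)$ rows with $x_i$ near $0$ or $1$. Removing row and column means changes $\sum F_{ij}^2$ by $o(1)\sum|F_{ij}|=o(m\sqrt v)$. The claim under $U$ follows from (F3), or from Chebyshev's inequality if $\|\varphi\|=0$.

Under $Q_k$, condition on $\Gamma$. The rest of $\omega$ is a uniform bijection between the remaining rows and columns. Deleting $k$ rows and $k$ columns changes $\sum F_{ij}$ and $\sum F_{ij}^2$ by $o(km)$. The sum over cards that are not planted therefore has mean $\frac1m\sum F_{ij}+o(k)$ and variance $\sqrt v\,(\|\varphi\|^2+o(1))$, uniformly in $\Gamma$. Its centred contribution to $X_n(\varphi)$ converges to $\xi(\varphi)$, independently of $\Gamma$.

It remains to treat the planted cards. List the positions of $[n]\setminus A$ in increasing order and record which are occupied by sampled cards. This is a uniform sequence of zeros and ones, independent of $A$. Let $B^n(x)$ be the centred sum of its first $\lfloor(n-k)x\rfloor$ terms, divided by $\sqrt v$. Then $B^n\to B$ by (F4). For $s_i\in A$,
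\[
\omega(i)=mx_i+\sqrt v\,B^n(x_i)+O(k),
\]
and $k=o(\sqrt v)$. Since $k\to\infty$, the empirical measure of $A/n$ tends to $\mu$ in probability. Hence $v^{-1/4}\sum_{s_i\in A}F_{i\omega(i)}\to\beta B(\varphi)$ in law.
\end{proof}

\section{The three-eighths law}\label{sec:law}

\begin{theorem}[Polymer limit]\label{thm:main}
Suppose that $m\to\infty$, $n-m\to\infty$, and $S$ is regular with limit $\mu$. Let $t$ satisfy $m\lambda^t/v^{1/4}\to\beta\in(0,\infty)$. Then
\[
\Lambda_t\longrightarrow Z_\beta^\mu\quad\text{in law under }U,\qquad d_S(t)\longrightarrow\Psi^\mu(\beta).
\]
The convergence in law holds jointly for finitely many such times, with the same noise in every limit.
\end{theorem}

\begin{proof}
Let $g$ be bounded and continuous, let $\Phi$ be a finite vector of test functions, and write $g_n=g(X_n(\Phi))$. For any sequence $k\sim\beta v^{1/4}$,
\[
\E_U(L_k-g_n)^2=\E_UL_k^2-2\,\E_{Q_k}g_n+\E_Ug_n^2 .
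\]
Propositions~\ref{prop:second} and~\ref{prop:linear}, together with \eqref{eq:shift}, give
\[
\limsup\E_U(L_k-g_n)^2\le\E\bigl(Z^\mu_\beta-g(\xi(\Phi))\bigr)^2 .
\]
Theorem~\ref{thm:reduction} applies because $\lambda^t\asymp v^{1/4}/m\le m^{-3/4}$. It shows that $\Lambda_t-\sum_k\Pr(K=k)L_k\to0$ in $L^1(U)$. By \eqref{eq:K}, all but $o(1)$ of the mass of $K$ lies in an interval on which $k/v^{1/4}\to\beta$ uniformly. Choosing the worst $k$ in that interval, and using $\E_UL_k=1$ outside it, we get
\[
\limsup\E_U|\Lambda_t-g_n|\le\bigl\|Z^\mu_\beta-g(\xi(\Phi))\bigr\|_2 .
\]
Variables of the form $g(\xi(\Phi))$ are dense in the $L^2$ space of the noise, so the right side can be made arbitrarily small. Under $U$, the bounded variable $g_n$ converges in law to $g(\xi(\Phi))$. Both limits follow. For several times, approximate each limit using one common vector $\Phi$.
\end{proof}

\begin{corollary}[KPZ profile]\label{cor:uniform}
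If $m\to\infty$ and $n-m\to\infty$, then \eqref{eq:main} holds in probability for a uniform sample. It also holds for every regular sequence with limit Lebesgue measure, such as the even-numbered cards. The distance $\bar d$ has cutoff at $\frac n2\ln m-\frac n8\ln v$ with window $n$.
\end{corollary}

\begin{proof}
At the time in \eqref{eq:main} we have $m\lambda^t/v^{1/4}\to e^{-2c}$. Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:regular}. Cutoff follows from Lemma~\ref{lem:monotone} and the limits of $\Psi$ in Proposition~\ref{prop:Z}.
\end{proof}

\begin{remark}
The density $\Lambda_t$ is the Bayes factor for $t$ steps of shuffling against equilibrium. With equal prior weights, the smallest probability of error in the setting of Theorem~\ref{thm:main} tends to $\frac12(1-\Psi^\mu(\beta))$. For Lebesgue measure, the first chaos has variance $\beta^2\sqrt\pi/2$, so $\Psi(\beta)\sim\beta/(2\pi^{1/4})$ at the late end of the window. At the early end, $(\ln Z_\beta+\beta^4/24)/(\beta^4/2)^{1/3}$ tends in law to the GUE Tracy--Widom distribution as $\beta\to\infty$ \cite{ACQ}. The log Bayes factor of an equilibrium packet therefore has Tracy--Widom fluctuations when first $n\to\infty$ and then $c\to-\infty$.
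\end{remark}

\section{Near the census}\label{sec:census}

We now fix the number $h\ge0$ of hidden cards. Let $\Xi$ be a Poisson process on $[0,1]\times\{0,\dots,h\}$ with unit intensity on each line. Let $V_1,\dots,V_h$ be independent uniform points of $[0,1]$, independent of $\Xi$, and put $N(x)=\#\{a:V_a\le x\}$. Write $\Xi(N)$ for the number of points of $\Xi$ on the graph of $N$. Averaging over $N$ alone, define
\[
Z_{\beta,h}=e^{-\beta}\,\E_N(1+\beta)^{\Xi(N)},\qquad\Psi_h(\beta)=\tfrac12\E|Z_{\beta,h}-1| .
\]
This is the semi-discrete polymer of O'Connell and Yor \cite{OY} with a Poisson environment in place of a Brownian one.

\begin{theorem}[Poisson polymer]\label{thm:census}
Let $h=n-m$ be fixed and $n\lambda^t\to\beta\in(0,\infty)$. For every sequence of samples, $\Lambda_t\to Z_{\beta,h}$ in law under $U$, and $d_S(t)\to\Psi_h(\beta)$.
\end{theorem}

\begin{proof}
Let $\Xi_n$ consist of the points $(x_i,s_i-\omega(i))$ whose second coordinate lies in $\{0,\dots,h\}$. Under $U$, any $r$ entries in distinct rows and columns belong to $\omega$ with probability $1/(m)_r$. All but a vanishing proportion of the $r$-tuples of possible points are of this kind. So the factorial moment measures converge, and $\Xi_n\to\Xi$ in law.

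Fix $k$. For a planted card, $s_i-\omega(i)$ is the number of positions before $s_i$ that hold hidden cards. Given $A$, the hidden cards occupy a uniform $h$-subset of $[n]\setminus A$. It can be coupled to equal $\{\lceil nV_a\rceil:a\le h\}$ with probability $1-O(1/n)$.

By \eqref{eq:L}, $L_k(\omega)$ is $k!$ times a sum over $k$-subsets of $\Xi_n$. Each term is the probability that the corresponding cards, if planted, have the observed ranks. The number of terms is tight under $U$, so the coupling gives
\[
L_k-\E_N\bigl(\Xi_n(N)\bigr)_k\longrightarrow0\quad\text{in probability.}
\]
The finite-dimensional laws of $N$ are continuous in the times. Hence $L_k\to\E_N(\Xi(N))_k$ in law, jointly for finitely many $k$. Both $L_k$ and its limit have mean one, because $\Xi(N)$ is Poisson with mean one given $N$.

By \eqref{eq:K}, $K$ is asymptotically Poisson with mean $\beta$. Truncating the mixture in Theorem~\ref{thm:reduction} at a large fixed $k$ therefore gives
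\[
\Lambda_t\longrightarrow\sum_{k\ge0}e^{-\beta}\frac{\beta^k}{k!}\,\E_N\bigl(\Xi(N)\bigr)_k=Z_{\beta,h}.
\]
Finally $d_S(t)=\E_U(1-\Lambda_t)_+$ and $\E Z_{\beta,h}=1$.
\end{proof}

At $h=0$ the profile is the distance between Poisson laws with means $1+\beta$ and $1$, which is Teyssier's theorem \cite{Teyssier}. The other end of the family is the KPZ profile.

\begin{corollary}\label{cor:all}
For every $\beta>0$, $\Psi_h(\beta h^{1/4})\to\Psi(\beta)$ as $h\to\infty$. For every sequence $m\to\infty$ with $m\le n$, the distance $\bar d$ has cutoff at $\frac n2\ln m-\frac n8\ln(1+v)$ with window $n$.
\end{corollary}

\begin{proof}
Take $t$ as in \eqref{eq:main}. For each fixed $h\ge1$ we have $v\to h$, so Theorem~\ref{thm:census} provides $n\ge h^2$ and a sample with $|d_S(t)-\Psi_h(\beta h^{1/4})|\le1/h$. Along this sequence $m/n\to1$, so the samples are regular with limit Lebesgue measure. Theorem~\ref{thm:main} gives the first claim.

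For the second, pass to a subsequence on which $h$ tends to infinity or is constant. The former case is Corollary~\ref{cor:uniform}. In the latter, the bounds $e^{-\beta}\le Z_{\beta,h}\le e^{-\beta}(1+\beta)^{|\Xi|}$ show that $\Psi_h$ tends to $0$ at $0$ and to $1$ at infinity. Apply Theorem~\ref{thm:census} and Lemma~\ref{lem:monotone}.
\end{proof}

\section{The worst sample}\label{sec:worst}

A sparse sample can retain its order for longer when it is taken from the top of the deck, since few sampled cards then land ahead of an unmoved one. The next theorem gives the largest possible delay.

\begin{theorem}[Worst sample]\label{thm:worst}
For every sequence $m\to\infty$ with $m\le n$, the distance $d^*$ has cutoff with window $n$ at
\[
T^*=\frac n2\ln m-\frac n8\ln w,\qquad w=1+\frac{m^2(n-m)}{n^2}.
\]
\end{theorem}

\begin{proof}
Pass to a subsequence on which $m/n$ converges and $w$ has a finite or infinite limit. Let $t=\lfloor T^*+cn\rfloor$ and $\beta=e^{-2c}$. Then $m\lambda^t\sim\beta w^{1/4}$, and Theorem~\ref{thm:reduction} applies. By Lemma~\ref{lem:monotone}, it suffices to show that $\limsup d^*(t)\to0$ as $\beta\to0$ and $\liminf d^*(t)\to1$ as $\beta\to\infty$. When $w\to\infty$, \eqref{eq:K} allows us to work under $Q_k$ for an arbitrary sequence $k\sim\beta w^{1/4}$.

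\emph{Upper bound.} If $w$ is bounded, then $d^*(t)\le\Pr(K>0)+o(1)\le C\beta+o(1)$, since the order is uniform under $Q_0$. If $w=1+vm/n\to\infty$, then $v\to\infty$ and Lemma~\ref{lem:overlap} applies. The points $x_i$ are at least $1/n$ apart, so for every sample
\[
\sup_x\int\kappa_n(|x-y|)\,\mu_S(dy)\le\frac{(4k+1)\sqrt v}m+\frac2m\sum_{j\le m}\sqrt{\frac{2n}j}\le\frac{5k\sqrt v}m+6\sqrt{\frac nm}.
\]
After multiplication by $k^2/\sqrt v$ the right side tends to $6\beta^2$. Combining \eqref{eq:series}, \eqref{eq:collision} and \eqref{eq:chain} with $u=0$ gives $\limsup\E_UL_k^2\le\sum_r(r+1)(C\beta^2)^r$. Hence $\limsup d^*(t)=O(\beta)$.

\emph{Lower bound.} If $m/n$ has a positive limit, then $w\asymp1+v$ and Corollary~\ref{cor:all} suffices. Otherwise $w\sim1+m^2/n$, and we take $S=[m]$.

Suppose first that $w\to\infty$, and let $T$ count the indices with $|\omega(i)-mi/n|\le\beta\sqrt w$. The corresponding array of zeros and ones has row sums at most $3\beta\sqrt w=o(m)$ and column sums $O(\sqrt n)=o(m)$. By (F3), $\Var_UT\le4\beta\sqrt w$. Under $Q_k$ and given $\Gamma$, the contribution of the cards that are not planted obeys the same variance bound and has mean at least $\E_UT-o(k)$.

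Given $A$, the rank of a planted card $i$ is a shifted hypergeometric variable with mean $mi/n+O(k)$ and variance at most $m^2/n$. It misses the strip with probability $O(\beta^{-2})$. So at least $k/2$ planted cards are counted, with probability $1-O(\beta^{-2})$. By Chebyshev's inequality, the test $T>\E_UT+k/4$ has both errors $O(1/\beta)$.

Suppose finally that $w$ has a finite limit $w_0$, and put $j=\lfloor\beta w_0^{1/4}/2\rfloor$. In the planted model, the expected number of other sampled cards in the first $m$ positions is at most $m^2/n=O(1)$. With limiting probability tending to one as $\beta\to\infty$, there are at most $j$ of them and $j\le K\le3j$. Then $\omega^{-1}(1),\dots,\omega^{-1}(4j)$ contains an increasing subsequence of length $j$. Under $U$ this has probability at most $\binom{4j}j/j!$, which tends to zero as $\beta\to\infty$.
\end{proof}

For $m=n^\alpha$ with $0<\alpha<1$, the cutoff times of a uniform sample and of the worst sample are asymptotic to
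\[
\frac{3\alpha}8\,n\ln n\qquad\text{and}\qquad\min\Bigl(\frac\alpha2,\frac{2\alpha+1}8\Bigr)\,n\ln n .
\]
Up to $m\asymp\sqrt n$, the order of the worst sample mixes as late as its positions. At positive density the choice of sample no longer affects the leading term.

\begin{corollary}\label{cor:every}
Fix $\alpha\in(0,\frac12]$ and $\varepsilon\in(0,1)$. Uniformly over samples with $\alpha n\le m\le(1-\alpha)n$, the last time at which $d_S(t)>\varepsilon$ is $\frac38n\ln n+O(n)$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:worst}. If the lower bound failed along a sequence, Lemma~\ref{lem:regular} would give a regular subsequence with some limit $\mu$. Choosing $\beta$ with $\Psi^\mu(\beta)>\varepsilon$ then contradicts Theorem~\ref{thm:main}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The observer is assumed to know the initial positions of the sampled cards. We do not treat an observer who knows only their initial order. All results are asymptotic, with no rate of convergence. Only about $v^{1/4}$ cards are planted in the window, so the limit need not be accurate for a small deck.

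Monotonicity in time is proved for $\bar d$ and $d^*$, but not for an individual $d_S$. This is why Corollary~\ref{cor:every} concerns the last crossing of a level. For sparse samples that are not regular, Theorem~\ref{thm:worst} gives an upper bound which the top $m$ cards attain, but we have not identified their profiles.

The shuffle enters the limit theorems only through \eqref{eq:K} and Theorem~\ref{thm:reduction}. The same limits therefore hold for any shuffle that admits the same planted approximation with the same behaviour of $K$. Other conjugation-invariant shuffles are natural candidates.

\section{Conclusion}\label{sec:conclusion}

For a uniform sample with $1\ll m\ll n$, the average displacement, the relative order and the exact positions reveal the shuffle until $\frac14$, $\frac38$ and $\frac12$ times $n\ln m$ steps. The first and last times were known, and the middle one is established here for the optimal test, together with its profile. Discarding the hidden cards leaves the unmoved cards along an unobserved random path. The likelihood of the packet is an average over that path, which converges to a Poisson polymer when a fixed number of cards is hidden and to the exponential of the KPZ solution when a uniform sample and its complement both grow.

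\end{document}
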